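\documentclass[a4paper,fleqn,10pt]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[british]{babel}
\usepackage{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\GG}{\mathbf{G}}
\newcommand{\gr}{\mathrm{Gr}}
\newcommand{\rp}{\mathbb{R}\mathrm{P}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\dist}{dist}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\begin{document}
\title{Sharp Thresholds for Certifying the Uniqueness\\ of Extrinsic Means on Grassmann Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The confidence sets of Hotz and Kelma certify that the extrinsic mean of $n$ i.i.d.\ $m$-dimensional subspaces is unique once a sample eigenvalue gap exceeds a threshold. For dispersed data and level $\alpha$, this threshold is of order $\sqrt{m/(\alpha n)}$. We show that $\sqrt{2\log(2/\alpha)/n}+O(1/n)$ suffices in all dimensions. On any fixed Grassmann manifold and for $\alpha\le0.0026$, the smallest valid threshold is asymptotically the two-sided normal quantile divided by $\sqrt n$. This follows from an exact tail inequality, valid from three standard deviations on, for the eigenvalue gaps of Gaussian Hermitian matrices with arbitrary mean and covariance. Finally, we prove a lower bound for all tests: for a fixed population gap $\gamma_0\in(0,1)$, the optimal worst-case sample size is asymptotically $2\log m_*/\lvert\log(1-\gamma_0^2)\rvert$ as the smaller of dimension and codimension, $m_*$, tends to infinity. The new threshold attains it.
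\end{abstract}

\section{Introduction and definitions}

Many kinds of data are linear subspaces: an axis is a real line, the similarity shape of a planar configuration is a complex line \citep{MJ}, and the affine shape of a configuration in $\R^m$ is an $m$-dimensional subspace. Before interpreting a mean of such data, one would like to know that the population has only one. We study how much evidence this requires when nothing is assumed about the distribution.

Let $\K$ be $\R$ or $\C$, let $1\le m\le d$, and identify each subspace in the Grassmann manifold $\gr(m,\K^{d+1})$ with the orthogonal projection onto it. The data are independent copies $Y_1,\dots,Y_n$ of a random projection $Y$ of rank $m$, with average $\bar Y_n$. The Veronese-Whitney embedding into a unit sphere is $Z=Y/\sqrt m$. We write $\|\cdot\|$ for the Euclidean norm of vectors and the operator norm of matrices, and $\|\cdot\|_F$ for the Frobenius norm. For a Hermitian matrix $A$ with eigenvalues $\lambda_1(A)\ge\lambda_2(A)\ge\dots$, put
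\[
\gap(A)=\lambda_m(A)-\lambda_{m+1}(A),\qquad\text{and let}\qquad \gamma=\gap(\E Y),\quad \hat\gamma_n=\gap(\bar Y_n).
\]
The extrinsic population means are the projections of rank $m$ closest to $\E Y$ in the Frobenius norm. They are spanned by eigenvectors for the $m$ largest eigenvalues, so the mean is unique if and only if $\gamma>0$.

\citet[Proposition~12]{HK} report a confidence ball around the extrinsic sample mean if
\begin{equation}\label{hk}
\hat\gamma_n\ge\sqrt{\tfrac{2m}{\alpha n}\bigl(1-\|\bar Z_n\|_F^2+\tfrac1{\alpha n}\bigr)},
\end{equation}
and the whole manifold otherwise. Part (ii) of their proposition says that \eqref{hk} is a level $\alpha$ test of the hypothesis $\gamma=0$, and part (iii) bounds its error of the second kind by $\exp(-n\gamma^2/(4m)+O(\sqrt n))$. We ask how far these two statements can be improved.

The best general improvement known to us combines Weyl's inequality $|\hat\gamma_n-\gamma|\le2\|\bar Y_n-\E Y\|$ with a matrix Bernstein inequality, see \citet{Tro}, \citet{Min} and, for empirical versions, \citet{MR}. This gives a threshold of order $\sqrt{\log(m/\alpha)/n}$. The logarithm of $m$ cannot be avoided on that route, since $\|\bar Y_n-\E Y\|$ can be this large. The asymptotic test of uniqueness of \citet{Elt} assumes finitely many means, whereas a non-unique mean set has positive dimension here.

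For \emph{diagonal} matrices, our question is one of rank verification. There, \citet{GM} discovered that a winner can be confirmed by a two-sided comparison with the runner-up, without any correction for multiplicity. \citet{HF} extended this to certain exponential families, and \citet{Soo} to the top $m$ coordinates of a Gaussian vector with any covariance. These proofs condition on which coordinates have won, an event without an evident substitute when the eigenvectors vary continuously. We will see that the phenomenon persists nevertheless.

First, for every $\alpha\in(0,1)$ and all $n$, $m$ and $d$, the test rejecting $\gamma=0$ if
\begin{equation}\label{tau}
\hat\gamma_n>\tau_n:=\sqrt{\frac{2\log(2/\alpha)}{n}}+\frac{12+2\log(2/\alpha)}{3n}
\end{equation}
has level $\alpha$. This is a case of a dimension-free Bernstein inequality for gaps (Theorem~\ref{bernstein}).

Our main result gives the exact constant. Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. For every Gaussian Hermitian matrix $X$ with $\|\E(X-\E X)^2\|\le\sigma^2$,
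\[
\P\bigl(\gap(X)>\gap(\E X)+2\sigma r\bigr)\le2\Phi(-r)\qquad\text{for all }r\ge3
\]
(Theorem~\ref{gauss}). Equality can occur and, unlike for diagonal matrices, some restriction on $r$ is necessary. It follows that for fixed $m$, $d$ and $\alpha\le2\Phi(-3)=0.00269\ldots$, the smallest valid constant threshold for $\hat\gamma_n$ is $(q_{1-\alpha/2}+o(1))/\sqrt n$, where $q_{1-\alpha/2}$ is the normal quantile (Proposition~\ref{threshold}).

The dimension thus disappears from the threshold, but no method removes it from the power. Put $m_*=\min(m,d+1-m)$ and fix $\alpha,\gamma_0\in(0,1)$. Among all level $\alpha$ tests, the smallest worst-case error of the second kind against $\gamma\ge\gamma_0$ is
\[
\min\bigl\{1,\ m_*(1-\gamma_0^2)^{n/2}\bigr\}\,e^{O(\sqrt n)},
\]
uniformly in $m$ and $d$, and \eqref{tau} achieves this. As $m_*\to\infty$, there is a sharp transition from trivial to full power at $2\log m_*/\lvert\log(1-\gamma_0^2)\rvert$ observations (Theorem~\ref{minimax}), whereas \eqref{hk} may need a number of order $m_*$. Section~\ref{shapes} compares the thresholds for shape data, and Section~\ref{discussion} lists what remains open.

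\section{Confidence bounds for eigenvalue gaps}

It is convenient to work with the half gap $\eta=\frac12\gap$, for which Weyl's inequality reads $|\eta(A+E)-\eta(A)|\le\|E\|$. For each Hermitian $A$ choose, in a Borel measurable way, orthonormal eigenvectors $u_+$ and $u_-$ for $\lambda_m(A)$ and $\lambda_{m+1}(A)$. For Hermitian $E$ define
\[
\ell_A(E)=\tfrac12(u_+^*Eu_+-u_-^*Eu_-),\qquad v_A(E)=\tfrac12(u_+^*E^2u_++u_-^*E^2u_-).
\]
Then $\ell_A(E)^2\le v_A(E)\le\|E\|^2$. The following inequality says that, after a truncation, the half gap grows no faster than a Euclidean norm. The reason is that the eigenvalues above the gap repel $\lambda_m$ downwards, and those below it repel $\lambda_{m+1}$ upwards.

\begin{prop}\label{local}
Let $K>0$ and $w=\max(\eta-K,0)$. For Hermitian $A$ and $E$ with $\|E\|\le K/2$,
\[
w(A+E)^2\le w(A)^2+2w(A)\ell_A(E)+v_A(E).
\]
\end{prop}

\begin{proof}
Abbreviate $\eta=\eta(A)$, $w=w(A)$, $\ell=\ell_A(E)$ and $\varepsilon=K/2$. Let $s=(v_A(E)-\ell^2)^{1/2}\le\varepsilon$ and $R=((w+\ell)^2+s^2)^{1/2}$. We have to show $\eta(A+E)-2\varepsilon\le R$. If $\eta\le\varepsilon+s$, Weyl's inequality gives $\eta(A+E)-2\varepsilon\le s\le R$.

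For $\eta>\varepsilon+s$, we use the argument behind Temple's inequality, cf.\ \citet{Kat}. Let $B=A+E$, $\mu_+=\lambda_m(B)$, $\mu_-=\lambda_{m+1}(B)$, $b_\pm=u_\pm^*Bu_\pm$ and
\[
s_\pm^2=\|Bu_\pm\|^2-b_\pm^2=\|Eu_\pm\|^2-(u_\pm^*Eu_\pm)^2 .
\]
Note that $\frac12(s_+^2+s_-^2)\le s^2$. As $B$ has no eigenvalue strictly between $\mu_-$ and $\mu_+$, the matrix $(B-\mu_+)(B-\mu_-)$ is positive semidefinite, whence $(b_\pm-\mu_+)(b_\pm-\mu_-)+s_\pm^2\ge0$. Both $b_+-\mu_-$ and $\mu_+-b_-$ are at least $2(\eta-\varepsilon)>0$. Therefore,
\[
\mu_+\le b_++\frac{s_+^2}{2(\eta-\varepsilon)},\qquad \mu_-\ge b_--\frac{s_-^2}{2(\eta-\varepsilon)},\qquad
\eta(B)\le\eta+\ell+\frac{s^2}{2(\eta-\varepsilon)}.
\]
The last expression is increasing in $\eta>\varepsilon+s$, and $\eta\le w+2\varepsilon$. Thus $\eta(B)-2\varepsilon\le w+\ell+s^2/(2w+2\varepsilon)$. Finally, $w+\ell\le R\le w+\varepsilon$ gives
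\[
s^2=(R-w-\ell)(R+w+\ell)\le(R-w-\ell)(2w+2\varepsilon),
\]
and the claim follows.
\end{proof}

With this, the argument of \citet{Pin} for martingales in smooth Banach spaces carries over.

\begin{thm}\label{bernstein}
Let $S=X_1+\dots+X_n$ be a sum of independent Hermitian random matrices with $\|X_i-\E X_i\|\le\varepsilon$ and $\sum_i\|\E(X_i-\E X_i)^2\|\le V$, where $\varepsilon,V>0$. For every $L>0$,
\[
\P\Bigl(\gap(S)>\max\{\gap(\E S),4\varepsilon\}+\sqrt{8VL}+\tfrac23\varepsilon L\Bigr)\le2e^{-L}.
\]
\end{thm}

\begin{proof}
Take $K=\max\{\eta(\E S),2\varepsilon\}$, $E_i=X_i-\E X_i$ and $S_k=\E S+\sum_{i\le k}E_i$, so that $w(S_0)=0$. Fix $k$ and write $w=w(S_{k-1})$, $b=v_{S_{k-1}}(E_k)^{1/2}\le\varepsilon$ and $\ell=\ell_{S_{k-1}}(E_k)=tb$ with $|t|\le1$. By Proposition~\ref{local},
\[
w(S_k)^2\le\tfrac{1+t}2(w+b)^2+\tfrac{1-t}2(w-b)^2 .
\]
Let $0<\theta<3/\varepsilon$. Since $y\mapsto\cosh(\theta\sqrt y)$ is increasing and convex,
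\begin{align*}
\cosh(\theta w(S_k))&\le\cosh(\theta w)\cosh(\theta b)+t\sinh(\theta w)\sinh(\theta b)\\
&\le\theta\ell\sinh(\theta w)+\cosh(\theta w)(e^{\theta b}-\theta b)\\
&\le\theta\ell\sinh(\theta w)+\cosh(\theta w)\Bigl(1+\frac{\theta^2b^2}{2(1-\theta\varepsilon/3)}\Bigr).
\end{align*}
Given $E_1,\dots,E_{k-1}$, the mean of $\ell$ is zero and that of $b^2$ is at most $\|\E E_k^2\|$. Iterating,
\[
\E e^{\theta w(S)}\le2\,\E\cosh(\theta w(S))\le2\exp\Bigl(\frac{\theta^2V}{2(1-\theta\varepsilon/3)}\Bigr).
\]
Markov's inequality with the usual choice of $\theta$ \citep[Section~2.4]{BLM} yields $\P(w(S)>\sqrt{2VL}+\varepsilon L/3)\le2e^{-L}$.
\end{proof}

\section{Exact confidence bounds for Gaussian matrices}

We call a Hermitian random matrix Gaussian if the real and imaginary parts of its entries are jointly normal, with any mean and any covariance.

\begin{thm}\label{gauss}
Let $X$ be a Gaussian Hermitian matrix with $\|\E(X-\E X)^2\|\le\sigma^2$. For every $r\ge3$,
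\[
\P\bigl(\gap(X)>\gap(\E X)+2\sigma r\bigr)\le2\Phi(-r).
\]
\end{thm}

\begin{rem}\label{examples}
Let $G_1,G_2,\dots$ be independent and standard normal. For $m=1$ and $\sigma=1$, equality holds for $X=\operatorname{diag}(G_1,-G_1)$. For diagonal $X$, the inequality holds for all $r>0$ by \citet[Section~2.2]{Soo}. In general it does not: for
\[
X=\frac1{\sqrt2}\begin{pmatrix}G_1&G_2\\G_2&-G_1\end{pmatrix}
\]
the probability is $e^{-r^2}$, and $e^{-1.44}>0.236>2\Phi(-1.2)$. If $X=\sum_jc_jG_jA_j$ with anticommuting Hermitian involutions $A_j$ and $\sum_jc_j^2=1$, the central half gap is $(\sum_jc_j^2G_j^2)^{1/2}$. This case is the inequality of \citet{SB} for Gaussian quadratic forms, which holds for $r^2\ge1.54$.
\end{rem}

The proof rests on a monotonicity formula. We zoom in on $\E X$ while raising the level $r$, at a speed for which the normal tail is stationary, and show that the fraction of the normal probability which is retained can only decrease. To define the speed, let $G$ be standard normal and put
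\[
F(a)=\P(|G|<a),\qquad\rho(a)=\E\bigl(a-|G|\bigm||G|<a\bigr).
\]
We first prove the one-dimensional inequality which will be applied along each normal of a level set.

\begin{prop}\label{ray}
Let $a\ge3$, $0<p\le1$ and $u\in\R$. Let $\kappa_i$ be finitely many real numbers with $1+(a-2)\kappa_i>0$ and $\sum_i\max(\kappa_i,0)\le\kappa:=(1-p^2)/(2p)$. Put $J(s)=\prod_i(1+s\kappa_i)$ and $\omega(s)=J(s)e^{-us-s^2/2}$. Then
\[
\frac{F'(a)}{F(a)}\int_{-2p}^{a-2}\omega(s)\,ds\ge\Bigl(1+\rho(a)\bigl(u-\tfrac2p\bigr)\Bigr)\,\omega(a-2).
\]
\end{prop}

\begin{proof}
Let $T$ be distributed as $a-|G|$ given $|G|<a$. Its density on $[0,a]$ is $e^{at-t^2/2}F'(a)/F(a)$ and its mean is $\rho=\rho(a)$. Put $b=\E T^2/a^2$. Integration by parts gives
\begin{equation}\label{parts}
1+a\rho-a^2b=1+\E\,T(a-T)=2a\varphi(0)/F(a).
\end{equation}
The conditional mean $a-\rho=2(\varphi(0)-\varphi(a))/F(a)$ of $|G|$ increases with $a$, so it lies in $[0.79,0.8]$ for $a\ge3$. Hence $\operatorname{Var}T\le1-0.79^2<0.376$, and
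\begin{equation}\label{numbers}
\rho\ge2.2,\qquad\frac b\rho\le\frac{a-0.79}{a^2}+\frac{0.376}{9\cdot2.2}\le0.27,\qquad\frac{4\varphi(0)}{F(a)}\le1.61 .
\end{equation}

All factors of $J$ are positive on $[-2p,a-2]$. On this interval, $(\log J)'(s)$ is at most $\kappa$ for $s\ge0$ and at most $\kappa/(1-|s|\kappa)$ for $s<0$. With $\psi(y)=-\log(1-y)-y=\sum_{j\ge2}y^j/j$, we obtain
\[
\log J(a-2)-\log J(s)\le\kappa(a-2-s)+\psi\bigl(\kappa\max(-s,0)\bigr).
\]
Let $x=1-p$ and $\vartheta=1-2x/a$, and substitute $s=a-2-\vartheta t$ with $0\le t\le a$. Then $-s\le2pt/a$, so the term with $\psi$ is at most $(t/a)^2\psi(1-p^2)$.

Let $I$ be the left-hand side of the claim divided by $\omega(a-2)$, and let $z=u+a-2$. The substitution gives
\[
I=\vartheta\,\E\Bigl[e^{(\vartheta z-a)T+(1-\vartheta^2)T^2/2}\,\frac{J(a-2-\vartheta T)}{J(a-2)}\Bigr].
\]
By $\vartheta I\ge1+\log(\vartheta I)$ and Jensen's inequality,
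\[
\vartheta I\ge1+2\log\vartheta+(\vartheta z-a)\rho+\tfrac12(1-\vartheta^2)a^2b-\vartheta\kappa\rho-b\,\psi(1-p^2).
\]
We need $D:=\vartheta I-\vartheta(1+\rho(u-2/p))\ge0$. Inserting $u-2/p=z-a-2x/p$, $\log\vartheta=-2x/a-\psi(2x/a)$ and \eqref{parts}, we find that $z$ cancels and
\[
D\ge\vartheta\rho\,\frac{x(3-p)}{2p}-\frac{4\varphi(0)}{F(a)}\,x-2\psi\Bigl(\frac{2x}a\Bigr)-2bx^2-b\,\psi(1-p^2).
\]
Now $\vartheta\ge(1+2p)/3$ implies $\vartheta(3-p)/(2p)\ge1+\frac x{2p}+\frac x3$. Since $\psi(y)/y^2$ increases and $\psi(\frac23)<\frac49$, we have $2\psi(2x/a)\le\frac89x^2$. Moreover, $\psi(1-p^2)=2\psi(x)+x^2\le x^2/p+x^2$. Using \eqref{numbers} and then $x/p\ge4x-1$, we conclude that
\begin{align*}
D&\ge x\Bigl[\rho\Bigl(1+\frac x{2p}+\frac x3-0.27\Bigl(3x+\frac xp\Bigr)\Bigr)-1.61-\frac89x\Bigr]\\
&\ge x\Bigl[2.2\,(0.77+0.44x)-1.61-\frac89x\Bigr]\ge0.\qedhere
\end{align*}
\end{proof}

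Call $h:\R^N\to[0,\infty)$ \emph{admissible} if $h^2$ is infinitely differentiable and, for every $x$, there is a polynomial $Q_x$ of degree at most two such that
\begin{equation}\label{adm}
Q_x\ge0\text{ on }\R^N,\quad\tr\nabla^2Q_x\le2,\quad Q_x(0)=h(x)^2,\quad h(x+\xi)^2\le Q_x(\xi)\text{ for small }\xi.
\end{equation}
This property is preserved by the rescaling $x\mapsto h(cx)/c$, $c>0$. Writing $\preceq$ for the semidefinite order, it implies
\begin{equation}\label{semi}
\nabla^2(h^2)\preceq\nabla^2Q_x\preceq2I .
\end{equation}
Where $h>0$, we can write $Q_x(\xi)=(h+\langle\nabla h,\xi\rangle)^2+\xi^t\Gamma\xi$ with symmetric $\Gamma$. Restricting $Q_x\ge0$ to lines through the origin shows that $\Gamma$ is positive semidefinite, so
\begin{equation}\label{curv}
h\nabla^2h\preceq\Gamma,\qquad0\preceq\Gamma,\qquad\tr\Gamma\le1-\|\nabla h\|^2 .
\end{equation}
In particular, $h$ is $1$-Lipschitz. Let $\GG$ be the standard Gaussian measure on $\R^N$ and $\varphi_N$ its density.

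\begin{prop}\label{mono}
For every $R>1$ there is an $\varepsilon>0$ such that each admissible $h$ with $h(0)\le\varepsilon$ satisfies
\[
\GG(h\le r)\ge F(r)\,\GG(\|x\|<R)\qquad\text{for all }r\ge3.
\]
\end{prop}

\begin{proof}
Let $H(a)=\int_3^a\rho$, an increasing bijection from $[3,\infty)$ to $[0,\infty)$. Put $t_0=-H(R+2)$ and $\varepsilon=2e^{t_0}$. For $t_0\le t\le0$ define
\[
h_t(x)=e^{-t}h(e^tx),\qquad D_t=\{h_t\le2\},\qquad a_t(x)=2+\dist(x,D_t),
\]
and note that $0\in D_t$. Fix $r'>r$ and a smooth probability density $\chi$ with compact support in $(H(r),H(r'))$. Set $\chi_t(a)=\chi(H(a)+t)$ for $a\ge3$ and $\chi_t(a)=0$ for $a<3$, so that $\chi_t\rho$ is a probability density. Consider
\[
\Psi(t)=\int_3^\infty\chi_t(a)\rho(a)\,\frac{\GG(a_t<a)}{F(a)}\,da=\int f(t,a_t(x))\,d\GG(x),\qquad f(t,b)=\int_b^\infty\frac{\chi_t\rho}F\,da .
\]
Since $h\le a_0$, we have $\Psi(0)\le\GG(h<r')/F(r)$. Since $a_{t_0}(x)\le2+\|x\|$ and $\chi_{t_0}$ vanishes below $R+2$, we have $\Psi(t_0)\ge\GG(\|x\|<R)$. It therefore suffices to prove $\Psi(0)\ge\Psi(t_0)$ and to let $r'\downarrow r$.

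\emph{Reduction to regular levels.} From $\rho\,\partial_t\chi_t=\partial_a\chi_t$ and integration by parts,
\begin{equation}\label{fder}
\partial_tf(t,b)=-\frac{\chi_t(b)}{F(b)}+\int_b^\infty\frac{\chi_tF'}{F^2}\,da,\qquad\partial_bf(t,b)=-\frac{\chi_t(b)\rho(b)}{F(b)}\le0 .
\end{equation}
Both derivatives are bounded. For $\delta>0$ we have $e^{-\delta}D_t\subseteq D_{t+\delta}$, hence $a_{t+\delta}(x)\le a_t(x)+\delta\|x\|$. The difference quotients of $t\mapsto f(t,a_t(x))$ are thus at least $-C(1+\|x\|)$ for a constant $C$. So $\Psi$ is the sum of a non-decreasing and a linear function, and $\Psi(0)-\Psi(t_0)\ge\int_{t_0}^0\Psi'$. By Sard's theorem, $2e^t$ is a regular value of $h$ for almost every $t$. Fix such a $t$ at which $\Psi$ is differentiable. We show $\Psi'(t)\ge0$.

\emph{Normal coordinates.} The set $S=\{h_t=2\}$ is a smooth, possibly empty, hypersurface. For $y\in S$ let
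\[
p=\|\nabla h_t(y)\|\in(0,1],\qquad\nu=\nabla h_t(y)/p,\qquad u=\langle y,\nu\rangle,
\]
and let $\kappa_i$ be the eigenvalues of the form $\nabla^2h_t(y)/p$ on $\nu^\perp$. By \eqref{curv}, $\sum_i\max(\kappa_i,0)\le(1-p^2)/(2p)$. Put $c(y)=\sup\{s\ge0:\dist(y+s\nu,D_t)=s\}$.

For $0\le s<c(y)$, the point $y$ is also nearest to $y+s'\nu$ for some $s'>s$. Hence it is the unique point of $S$ nearest to $y+s\nu$, and the second-order condition $1+s'\kappa_i\ge0$ gives $1+s\kappa_i>0$. On the other side of $S$, \eqref{semi} yields
\[
h_t(x)^2\le4+4p\langle\nu,x-y\rangle+\|x-y\|^2=4+\|x-y+2p\nu\|^2-4p^2 .
\]
So the open ball of radius $2p$ around $y-2p\nu$ lies in $\{h_t<2\}$, and $y$ is the unique point of $S$ nearest to $y+s\nu$ for $-2p<s<0$, too.

Consequently, $(y,s)\mapsto y+s\nu$ is injective on $\{-2p<s<c(y)\}$, with Jacobian $\prod_i(1+s\kappa_i)>0$. In these coordinates,
\begin{equation}\label{coord}
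d\GG=\omega_y(s)\,ds\,\varphi_N(y)\,dy,
\end{equation}
where $dy$ is the surface measure and $\omega_y$ is the function from Proposition~\ref{ray}. Every $x\notin D_t$ is of the form $y+s\nu$ with $0<s\le c(y)$, and then $a_t(x)=2+s$. The points with $s=c(y)$ form a null set, being a smooth image of the graph of a measurable function.

\emph{The derivative.} Let $x=y+s\nu$ with $0<s<c(y)$. As $\partial_th_t(y)=pu-2$, the implicit function theorem provides a point $y+(\delta(2/p-u)+o(\delta))\nu$ in $D_{t+\delta}$. Thus
\[
a_{t+\delta}(x)\le a_t(x)+\delta(u-2/p)+o(\delta)\qquad(\delta\downarrow0).
\]
Points $x\in D_t$ contribute only through $\partial_tf$, because $\chi_t$ vanishes near $2$. Fatou's lemma, \eqref{fder} and \eqref{coord} give
\[
\Psi'(t)\ge\int_3^\infty\frac{\chi_t(a)}{F(a)}\biggl[\frac{F'(a)}{F(a)}\GG(a_t<a)-\int_{c(y)>a-2}\Bigl(1+\rho(a)\bigl(u-\tfrac2p\bigr)\Bigr)\omega_y(a-2)\varphi_N(y)\,dy\biggr]da .
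\]
Here the order of integration may be changed since $u-2/p\le\|x\|$. By \eqref{coord} again,
\[
\GG(a_t<a)\ge\int_{c(y)>a-2}\int_{-2p}^{a-2}\omega_y(s)\,ds\,\varphi_N(y)\,dy .
\]
So Proposition~\ref{ray} shows that the bracket is non-negative.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{gauss}]
We may assume $\sigma=1$. Write $X=A+E(G_1,\dots,G_N)$ with $A=\E X$, independent standard normal $G_j$ and $E(\xi)=\sum_j\xi_jA_j$, where the $A_j$ are Hermitian and $\sum_jA_j^2\preceq I$. The Cauchy-Schwarz inequality gives $\|E(\xi)\|\le\|\xi\|$. Choose $K>\eta(A)$ and put $h(x)=w(A+E(x))$, so that $h$ is continuous and $h(0)=0$. By Proposition~\ref{local}, the polynomials
\[
Q_x(\xi)=h(x)^2+2h(x)\,\ell_{A+E(x)}(E(\xi))+v_{A+E(x)}(E(\xi))
\]
satisfy $h(x+\xi)^2\le Q_x(\xi)$ for all $x$ and all $\|\xi\|\le K/2$. They are non-negative since $\ell^2\le v$, and $\tr\nabla^2Q_x=2\sum_jv_{A+E(x)}(A_j)\le2$.

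All these properties survive averaging over translates. Convolving $h^2$ with smooth probability densities whose supports shrink to the origin, and taking square roots, we therefore get admissible functions $h^{(k)}$ converging pointwise to $h$. By Proposition~\ref{mono}, for every $R>1$,
\[
\P(\eta(X)\le K+r)=\GG(h\le r)\ge\limsup_{k\to\infty}\GG(h^{(k)}\le r)\ge F(r)\,\GG(\|x\|<R).
\]
Let $R\to\infty$ and $K\downarrow\eta(A)$.
\end{proof}

\section{Tests of uniqueness for data on Grassmann manifolds}

We return to i.i.d.\ projections. Let $\tau_n^*$ be the infimum of all $\tau$ such that $\P(\hat\gamma_n>\tau)\le\alpha$ for every distribution on $\gr(m,\K^{d+1})$ whose extrinsic mean is not unique.

\begin{prop}\label{threshold}
Let $\alpha\in(0,1)$, and let $\tau_n$ be as in \eqref{tau}.
\begin{enumerate}[(i)]
\item For all $n$, $m$, $d$ and every distribution, $\P(\gamma\ge\hat\gamma_n-\tau_n)\ge1-\alpha$. In particular, $\tau_n^*\le\tau_n$.
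\item For all $m$ and $d$, $\liminf_{n\to\infty}\sqrt n\,\tau_n^*\ge q_{1-\alpha/2}$.
\item If $\alpha\le2\Phi(-3)$, then $\lim_{n\to\infty}\sqrt n\,\tau_n^*=q_{1-\alpha/2}$ for all fixed $m$ and $d$.
\end{enumerate}
\end{prop}

\begin{proof}
We have $\|Y-\E Y\|\le1$ and $\E(Y-\E Y)^2=\E Y-(\E Y)^2\preceq\frac14I$. So \emph{(i)} follows from Theorem~\ref{bernstein} with $X_i=Y_i/n$, $\varepsilon=1/n$, $V=1/(4n)$ and $L=\log(2/\alpha)$.

For \emph{(ii)}, take orthonormal vectors $e_1,\dots,e_{m+1}$, and let $Y$ project onto the span of $e_1,\dots,e_{m-1}$ and one of $e_m,e_{m+1}$, chosen by a fair coin. Then $\gamma=0$, and $\hat\gamma_n$ is the modulus of an average of $n$ independent symmetric signs. The central limit theorem gives the claim.

For \emph{(iii)}, let $r>r'>q_{1-\alpha/2}\ge3$. Suppose that for infinitely many $n$ there is a distribution with $\gamma=0$ and $\P(\sqrt n\,\hat\gamma_n>r)>\alpha$. For these, put $A_n=\sqrt n\,\E Y$ and $W_n=\sqrt n\,\bar Y_n-A_n$. Along a subsequence, the covariances converge. By Lindeberg's theorem, $W_n$ then converges in law to a centred Gaussian matrix $W$ with $\|\E W^2\|\le\frac14$, and by Skorokhod's theorem we may assume that it does so almost surely. Since $\gap(A_n)=0$, Weyl's inequality and Theorem~\ref{gauss} yield
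\[
\P(\sqrt n\,\hat\gamma_n>r)\le\P(\gap(A_n+W)>r')+\P(2\|W_n-W\|>r-r')\le2\Phi(-r')+o(1).
\]
This contradicts $2\Phi(-r')<\alpha$.
\end{proof}

Next, we compare \eqref{tau} with all tests, including randomised ones and those using more of the sample than $\bar Y_n$.

\begin{thm}\label{minimax}
Let $\alpha,\gamma_0\in(0,1)$, $m_*=\min(m,d+1-m)$ and $\Delta=m_*(1-\gamma_0^2)^{n/2}$.
\begin{enumerate}[(i)]
\item For every level $\alpha$ test of $\gamma=0$, there is a distribution with $\gamma=\gamma_0$ under which the test fails to reject with probability at least
\[
\max\Bigl\{(1-\alpha)^2\frac\Delta{1+\Delta},\ 1-\alpha-\frac1{2\sqrt\Delta}\Bigr\}.
\]
\item For every distribution with $\gamma\ge\gamma_0$,
\[
\P(\hat\gamma_n\le\tau_n)\le\sqrt n\,\Bigl(\frac{1+\gamma_0}{1-\gamma_0}\Bigr)^{(n\tau_n+1)/2}\Delta\le e^{C\sqrt n}\Delta,
\]
where $C$ depends only on $\alpha$ and $\gamma_0$.
\item Fix $\alpha$, $\gamma_0$ and $\delta\in(0,1)$, let $m_*\to\infty$, and put $n_*=2\log m_*/\lvert\log(1-\gamma_0^2)\rvert$. If $n\le(1-\delta)n_*$, every level $\alpha$ test has worst-case power at most $\alpha+o(1)$ against $\gamma\ge\gamma_0$. If $n\ge(1+\delta)n_*$, the worst-case power of \eqref{tau} tends to one.
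\end{enumerate}
\end{thm}

\begin{proof}
Passing to orthogonal complements changes neither $\gamma$ nor $\hat\gamma_n$, so we assume $m=m_*$.

For \emph{(i)}, we use the second moment method for mixtures, cf.\ \citet{IS}. Take $2m$ orthonormal vectors $e_j^+,e_j^-$, $1\le j\le m$. Given $b\in(-1,1)^m$, let $\xi_1,\dots,\xi_m$ be independent signs with means $b_j$, and let $Y$ project onto the span of the $e_j^{\xi_j}$. The non-zero eigenvalues of $\E Y$ are $(1\pm b_j)/2$, so $\gamma=\min_j|b_j|$.

Let $\P_1$ be the law of the sample when $b$ is first drawn uniformly from $\{-\gamma_0,\gamma_0\}^m$. Let $\P_0$ be its law when, in addition, one uniformly chosen coordinate of $b$ is set to zero. Under $\P_1$, the $m$ columns $(\xi_{1j},\dots,\xi_{nj})$ of observed signs are independent, and each has the probability mass function
\[
2^{-n}\cdot\frac12\Bigl(\prod_{i=1}^n(1+\gamma_0\xi_{ij})+\prod_{i=1}^n(1-\gamma_0\xi_{ij})\Bigr)\ge2^{-n}(1-\gamma_0^2)^{n/2},
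\]
by the inequality of arithmetic and geometric means. Hence $d\P_0/d\P_1$ is an average of $m$ independent variables with mean one and values in $[0,(1-\gamma_0^2)^{-n/2}]$. Its variance under $\P_1$ is thus at most $1/\Delta$.

The test fails to reject with probability at least $1-\alpha$ under $\P_0$. Let $\beta$ be the corresponding probability under $\P_1$. The Cauchy-Schwarz inequality gives $(1-\alpha)^2\le(1+1/\Delta)\beta$. It also bounds the total variation distance, and hence $1-\alpha-\beta$, by $1/(2\sqrt\Delta)$. For some $b\in\{-\gamma_0,\gamma_0\}^m$, the error is at least its average $\beta$.

For \emph{(ii)}, write $\lambda_j=\lambda_j(\E Y)$ and $\lambda=\lambda_{m+1}$. Let $Y_i'$ and $Y_i''$ be the compressions of $Y_i$ to the mean subspace and to its orthogonal complement. Let $T'$ be the smallest eigenvalue of $\sum_iY_i'$ and $T''$ the largest one of $\sum_iY_i''$. By the Courant-Fischer theorem, $n\hat\gamma_n\ge T'-T''$. For i.i.d.\ Hermitian matrices $0\preceq B_i\preceq I$ and real $\theta$,
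\[
\E\tr e^{\theta\sum_iB_i}\le\tr\bigl(\E e^{\theta B_1}\bigr)^n\le\tr\bigl(I+(e^\theta-1)\E B_1\bigr)^n ,
\]
where the first step is \citet[Lemma~3.4]{Tro} and the second uses the convexity of the exponential. Choose $e^\theta=(1+\gamma_0)/(1-\gamma_0)$ and put $c=e^\theta-1$. Using $e^{\theta T''}\le1+\tr(e^{\theta\sum_iY_i''}-I)$ and $\sum_j\lambda_j=m$, we obtain
\begin{align*}
\E e^{-\theta T'}&\le m\bigl(1-(1-e^{-\theta})(\lambda+\gamma_0)\bigr)^n,\\
\E e^{\theta T''}&\le1+\sum_{j>m}\bigl((1+c\lambda_j)^n-1\bigr)\le(1+mnc)(1+c\lambda)^n\le mne^\theta(1+c\lambda)^n .
\end{align*}
The product of the two bases is
\[
\frac{(1+\gamma_0-2\gamma_0^2-2\gamma_0\lambda)(1-\gamma_0+2\gamma_0\lambda)}{1-\gamma_0^2}\le1-\gamma_0^2,
\]
because the factors in the numerator add up to $2(1-\gamma_0^2)$. By the inequalities of Markov and Cauchy-Schwarz,
\[
\P(\hat\gamma_n\le\tau_n)\le e^{\theta n\tau_n/2}\bigl(\E e^{-\theta T'}\,\E e^{\theta T''}\bigr)^{1/2}\le\sqrt n\,e^{\theta(n\tau_n+1)/2}\Delta .
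\]

For \emph{(iii)}, note that $\Delta\ge m_*^\delta$ in the first case and $\Delta\le(1-\gamma_0^2)^{\delta n/(2+2\delta)}$ in the second.
\end{proof}

\begin{rem}
For the alternatives in the proof of (i), $1-\|\bar Z_n\|_F^2$ is an average of $m$ independent bounded variables with mean $\frac12(1-\gamma_0^2)(1-\frac1n)$. If $m\to\infty$ and $n=o(m)$, the right-hand side of \eqref{hk} thus exceeds one with probability tending to one, and the power of that test tends to zero.

Part (i) also limits every $(1-\alpha)$-confidence set for the mean set. A non-unique mean set contains two subspaces with largest principal angle $\pi/2$, so rejecting when the confidence set contains no such pair is a level $\alpha$ test. Under some distribution with $\gamma=\gamma_0$, the confidence set therefore contains such a pair with at least the probability given in (i).
\end{rem}

\begin{rem}
The lower threshold can still be combined with a confidence ball. The curvature lemma of \citet{VL} states that $\frac12\hat\gamma_n\|\hat\Pi-\Pi\|_F^2\le\tr\bar Y_n(\hat\Pi-\Pi)$ for the extrinsic sample mean $\hat\Pi$ and every projection $\Pi$ of rank $m$. If $\Pi$ is closest to a Hermitian matrix $A$, then $\tr A(\hat\Pi-\Pi)\le0$, whence $\|\hat\Pi-\Pi\|_F\le2\|\bar Y_n-A\|_F/\hat\gamma_n$. So the confidence set of \citet[Corollary~3]{HK}, the projection of a ball of radius $\varepsilon$ around $\bar Z_n$, lies within extrinsic distance $2\varepsilon/\hat\gamma_n$ of the sample mean whenever $\hat\gamma_n>0$.
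\end{rem}

\section{Application to shape spaces}\label{shapes}

The affine shape of $k\ge m+2$ landmarks which affinely span $\R^m$ is the column space of their centred $k\times m$ coordinate matrix, a point of $\gr(m,\R^{k-1})$. Take $\alpha=0.05$ and $n=1000$. Then $\tau_n\approx0.092$, whatever $k$ and $m$ are. For a dispersed sample with $\|\bar Z_n\|_F^2=\frac12$, the threshold in \eqref{hk} is about $0.144\sqrt m$. This is $0.250$ for spatial configurations, and it exceeds the largest possible gap for $m\ge49$. For highly concentrated data and small $m$, however, \eqref{hk} can be the smaller threshold, since it adapts to the sample variance.

Projective shapes with a fixed frame form a product $(\rp^m)^q$ \citep{MP}. Under the product embedding, the extrinsic mean is unique if and only if it is unique in each factor. By the intersection-union principle \citep{Ber}, declaring it unique when all $q$ sample gaps exceed $\tau_n$ is a level $\alpha$ test. So here, too, the threshold does not depend on the number of landmarks.

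\section{Discussion and outlook}\label{discussion}

A sample gap is unlikely to exceed the population gap by much more than $1/\sqrt n$, in any dimension, although it can fall short of it by an amount which grows with the dimension. This is why uniqueness can be certified with a dimension-free threshold, while the sample size needed for doing so with high probability is logarithmic in $m_*$.

Two questions remain open. The first is the range of $r$ in Theorem~\ref{gauss}. The inequality is false for $r=1.2$ and proved for $r\ge3$; for $\alpha=0.05$, we have only located the limit points of $\sqrt n\,\tau_n^*$ between $1.95$ and $2.72$. The second is whether the limit in Proposition~\ref{threshold}(iii) is uniform in $m$ and $d$. The constant which we have proved uniformly is $\sqrt{2\log(2/\alpha)}$, whose ratio to $q_{1-\alpha/2}$ tends to one as $\alpha\to0$.

\end{document}
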